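# Hardest One-Dimensional Subproblems for Linear Functionals When the Noise Depends on the Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a linear functional over a convex parameter set under squared error loss. When the noise does not depend on the parameter, the minimax affine risk is known to equal that of the hardest one-dimensional subproblem. We determine what becomes of this identity when the noise does depend on the parameter. The ratio of the two risks is at most 4/3 if the variance is concave in the parameter, and at most 2 if only the standard deviation is concave. Both constants are optimal. For concave variance, subproblems spanned by $k$ points account for a fraction $1-k^{-2}$ of the risk, and the order $k^{-2}$ is optimal. The constants 4/3 and 2 also give the sharp comparison of affine with arbitrary estimators when only moments of the noise are known. For independent samples and Poisson processes, we show that the minimax affine risk is at most 9/4 times the minimax risk at every sample size. The previous constant for i.i.d. samples was $(1+\sqrt e)^2\approx7.02$. The Gaussian constant 1.25 is shown to fail for Poisson data.

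## 1 Introduction

Let $\mathcal F$ be a convex subset of a real vector space, and consider the observation

$$y=Kx+Z_x,\qquad x\in\mathcal F. \tag{1}$$

Here $K$ is a linear map into a Hilbert space $U$, and $Z_x$ sends each $w\in U$ linearly to a random variable with mean zero and finite variance. The target is $L(x)$, where $L$ is a real affine functional. An affine estimator has the form $yw+d=\langle w,Kx\rangle+Z_xw+d$. For $\mathcal A\subset\mathcal F$, let $R_{\rm aff}(\mathcal A)$ be the minimax mean squared error over $\mathcal A$ among affine estimators, and let $R_{\rm all}(\mathcal A)$ be the same quantity among all estimators.

The classical theory concerns noise that does not depend on $x$. Its central identity is

$$R_{\rm aff}(\mathcal F)=\sup_{x_1,x_2\in\mathcal F}R_{\rm aff}([x_1,x_2]). \tag{2}$$

Following Ibragimov and Khasminskii (1984), this was proved for Gaussian models by Donoho and Liu (1991) and Donoho (1994), who deduced that $R_{\rm aff}\le1.25R_{\rm all}$. Zhao and Kulasekera (2005) extended (2) to a fixed bounded noise operator whose inverse may be unbounded, which covers fractional Brownian motion. Eldar (2006) considered an uncertain covariance in finite dimensions. Foucart and Paouris (2023) considered additive log-concave noise under a different error criterion.

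For counts, binary responses and samples from a density, the variance changes with the signal. Donoho and Liu (1991) treated some density problems asymptotically by approximation with white noise. Juditsky and Nemirovski (2009) used convex duality to prove that affine estimators are nearly minimax in Poisson and discrete models, with risk measured by a quantile of the error.

For squared error, the closest work is Polyanskiy and Wu (2019). Their Theorem 1 treats i.i.d. samples from a compact convex class. It determines the minimax risk by a two-point quantity within the factor $(1+\sqrt e)^2$, and so gives $R_{\rm aff}\le(1+\sqrt e)^2R_{\rm all}$. They also treat exponential families up to absolute constants, and the condition of concave standard deviation comes from that work. To our knowledge, the optimal constants in (2) for such models were not known.

In this article we prove that

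$$R_{\rm aff}(\mathcal F)\le\kappa\sup_{x_1,x_2\in\mathcal F}R_{\rm aff}([x_1,x_2]),\qquad
\kappa=\begin{cases}1&\text{for constant variance},\\ 4/3&\text{for concave variance},\\ 2&\text{for concave standard deviation},\end{cases} \tag{3}$$

and that no constant can be lowered. The first line contains the identity of Zhao and Kulasekera, under a regularity condition that is also necessary. We then find the rate at which subproblems of higher dimension close the gap. Finally we compare affine estimators with all estimators. In particular, we replace $(1+\sqrt e)^2$ by $9/4$ and allow observations that are not identically distributed. We do not claim that $9/4$ is optimal: for the models of Section 3.2 we show that the best constant lies between 1.55 and 2.25.

The proofs have a common first step. The Hahn–Banach theorem provides a finitely supported least favourable prior, together with a number $b\in[-1,1]$ at each support point. Reweighting this prior by $(1\pm b)^2$ and taking barycentres gives the ends of a segment. That one segment yields both $4/3$ and $9/4$.

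Section 2 states the general results. Section 3 applies them to models with long-range dependence and to sampling and Poisson models. The proofs are collected in Section 4.

## 2 Minimax Risks of Subproblems and of the Full Problem

We work in a setting slightly wider than (1). Let $P_x$, $x\in\mathcal F$, be the laws of the data. Let $\mathcal W$ be a linear space of statistics that contains the constants. Each $T\in\mathcal W$ is assumed to be square integrable under every $P_x$, with mean $\mu_x(T)$ affine in $x$. The members of $\mathcal W$ are the *affine estimators*. Write $\sigma_x(T)$ for the standard deviation, and put

$$B_x(T)=L(x)-\mu_x(T),\qquad r_x(T)=B_x^2(T)+\sigma_x^2(T).$$

Thus $R_{\rm aff}(\mathcal A)=\inf_{T\in\mathcal W}\sup_{x\in\mathcal A}r_x(T)$. The following condition is in force throughout.

**Assumption 1.** For every $T\in\mathcal W$, the function $x\mapsto\sigma_x(T)$ is concave.

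We say that the model has *concave variance* if the stronger condition holds that every $x\mapsto\sigma_x^2(T)$ is concave.

### 2.1 One-dimensional subproblems

For $x_1,x_2\in\mathcal F$, put

$$\ell=\frac{L(x_2)-L(x_1)}2,\qquad \delta(T)=\frac{\mu_{x_2}(T)-\mu_{x_1}(T)}2,\qquad v(T)=\frac{\sigma^2_{x_1}(T)+\sigma^2_{x_2}(T)}2 .$$

The average of $r_{x_1}(T)$ and $r_{x_2}(T)$ is at least $(\ell-\delta(T))^2+v(T)$. Minimizing first over multiples of a fixed $T$ gives

$$\rho(x_1,x_2):=\inf_{T\in\mathcal W}\big\{(\ell-\delta(T))^2+v(T)\big\}=\frac{\ell^2}{1+G^2},\qquad G^2=\sup_{T\in\mathcal W}\frac{\delta^2(T)}{v(T)}, \tag{4}$$

where $0/0=0$ and $G$ may be infinite. Define

$$\rho(\mathcal F)=\sup_{x_1,x_2\in\mathcal F}\rho(x_1,x_2),\qquad R_k(\mathcal F)=\sup_{z_1,\dots,z_k\in\mathcal F}R_{\rm aff}(\operatorname{conv}\{z_1,\dots,z_k\}).$$

Then

$$\rho(\mathcal F)\le R_2(\mathcal F)\le R_3(\mathcal F)\le\dots\le R_{\rm aff}(\mathcal F).$$

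The right side of (2) is $R_2(\mathcal F)$. For fixed noise, $\rho(\mathcal F)$ is the quantity $\rho_0(\mathcal F)$ of Zhao and Kulasekera (2005).

### 2.2 The full problem

One regularity condition is needed.

**Assumption 2.** $R_{\rm aff}(\mathcal F)=\sup\{R_{\rm aff}(S):S\subset\mathcal F\text{ finite}\}$.

When the variance is constant, a segment has the same minimax affine risk as its pair of endpoints. Assumption 2 is therefore necessary for (2) in that case.

**Lemma 1.** *Each of the following implies Assumption 2.*

(i) *$\mathcal W$ has finite dimension.*

(ii) *$\mathcal F$ is compact in a Hausdorff topology for which $L$, and $\mu_x(T)$ and $\sigma_x(T)$ for every $T\in\mathcal W$, are continuous in $x$.*

(iii) *The model is (1) with a fixed bounded operator $Z_x=Z$, and the set*
$$\mathcal G=\{\tfrac12(Kx-Kx',\,L(x)-L(x')):x,x'\in\mathcal F\}$$
*is closed in $U\times\mathbb R$.*

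Condition (iii) holds under the hypotheses of either Lemma 4 or Lemma 5 of Zhao and Kulasekera (2005). It does not require $\mathcal F$ to be bounded or symmetric, or $Z$ to be injective. Their Corollary 4 is stated without closedness, but some such condition is needed. Both points are verified in Section 4.1.

The next lemma is the source of all our bounds.

**Lemma 2.** *Let $S\subset\mathcal F$ be finite with $R=R_{\rm aff}(S)>0$. There are distinct points $x_j\in S$, probabilities $\pi_j>0$ and statistics $\xi_j$ with $E_{x_j}\xi_j^2=1$ such that, writing $b_j=E_{x_j}\xi_j$,*

$$\sum_j\pi_jE_{x_j}(\xi_jT)=0\quad(T\in\mathcal W),\qquad\sum_j\pi_jb_j=0,\qquad\sum_j\pi_jb_jL(x_j)=\sqrt R. \tag{5}$$

*Consequently, with $c_j=(1-b_j^2)^{1/2}$, every $T\in\mathcal W$ satisfies*

$$\sum_j\pi_jb_j\mu_{x_j}(T)\le\sum_j\pi_jc_j\sigma_{x_j}(T), \tag{6}$$

$$\sqrt R\le\sum_j\pi_j\{b_jB_{x_j}(T)+c_j\sigma_{x_j}(T)\}. \tag{7}$$

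We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\rho(\mathcal F)\le R_{\rm aff}(\mathcal F)\le\kappa\,\rho(\mathcal F),$$

*with the following values of $\kappa$.*

(a) *$\kappa=1$ if the variances do not depend on $x$. More generally, $\kappa=1$ if $\mathcal F=\mathcal F_1\times\mathcal F_2$, the means and $L$ depend only on the first coordinate, and the variances depend only on the second.*

(b) *$\kappa=4/3$ if the model has concave variance.*

(c) *$\kappa=2$ in general.*

*In each of (b) and (c) there is a model of the form (1) with $0<R_{\rm aff}(\mathcal F)=\kappa R_2(\mathcal F)<\infty$.*

For concave variance, no fixed dimension of subproblem restores equality, but the gap closes quadratically.

**Theorem 2.** *Let $k\ge2$. If the model has concave variance and satisfies Assumption 2, then*

$$R_k(\mathcal F)\ge(1-k^{-2})R_{\rm aff}(\mathcal F).$$

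*For every $k\ge2$ there is such a model with $R_{\rm aff}(\mathcal F)\ge1$ and $R_k(\mathcal F)\le(1+1/(32k^2))^{-1}$.*

### 2.3 Comparison with arbitrary estimators

Suppose first that only the means and upper bounds for the variances are known. Regard an observation as a linear form $y$ on $\mathcal W$ with $y(1)=1$, and use the $\sigma$-field generated by the evaluations. Let $\mathcal P_x$ be the set of laws under which every $y(T)$ has mean $\mu_x(T)$ and variance at most $\sigma_x^2(T)$. In (1), this allows any centred noise whose covariance is dominated by that of $Z_x$. Define

$$R_{\rm mom}(\mathcal F)=\inf_{\hat L\ \rm measurable}\ \sup_{x\in\mathcal F}\ \sup_{Q\in\mathcal P_x}E_Q(\hat L-L(x))^2 .$$

**Theorem 3.** *Under the hypotheses of Theorem 1,*

$$\rho(\mathcal F)\le R_{\rm mom}(\mathcal F)\le R_{\rm aff}(\mathcal F)\le\kappa R_{\rm mom}(\mathcal F).$$

*In each of the three cases, the last inequality is an equality for some model of positive finite risk.*

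In case (a), affine estimators are thus exactly minimax. Results of that kind go back to Hodges and Lehmann (1950) and Radner (1958); see also Semenikhin (2007). The contribution here lies in cases (b) and (c).

Suppose next that the laws $P_x$ are known. We require the scores to be affine estimators.

**Assumption 3.** For each segment in $\mathcal F$, parametrized affinely as $x(t)$ with $-1\le t\le1$, there are $U_t\in\mathcal W$, $|t|<1$, with the following property. If a statistic $S$ is bounded or is one of the $U_s$, then $t\mapsto E_{x(t)}S$ is continuously differentiable on $(-1,1)$, with derivative $\operatorname{Cov}_{x(t)}(S,U_t)$.

This holds in a regular exponential family whose mean parameter is affine in $x$, when $\mathcal W$ consists of the affine functions of the natural statistic. It also holds in all the models of Section 3.2.

**Theorem 4.** *If Assumptions 2 and 3 hold and the variance is concave, then*

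$$R_{\rm aff}(\mathcal F)\le\frac94\sup_{x_1,x_2\in\mathcal F}R_{\rm all}([x_1,x_2])\le\frac94R_{\rm all}(\mathcal F).$$

*Under Assumptions 1–3 alone, the same holds with 4 in place of $9/4$.*

## 3 Applications

### 3.1 Models with long-range dependence

Consider the regression model $y_i=N_i+z_i$, $1\le i\le n$. The $N_i$ are independent, with means $f(t_i)$ and variances $V(f(t_i))$ for a concave function $V$. Poisson counts have $V(u)=u$, and binary responses have $V(u)=u(1-u)$. The errors $z_i$ are centred and independent of the $N_i$. Their covariance matrix $\Sigma$ is positive definite and otherwise arbitrary, so long memory is allowed.

By Lemma 1(i), Theorems 1–3 apply to every convex class of admissible $f$, with $\kappa=4/3$. If $D_f=\operatorname{diag}(V(f(t_i)))$, then in (4)

$$G^2=u^{\top}\big(\Sigma+\tfrac12D_{f_1}+\tfrac12D_{f_2}\big)^{-1}u,\qquad u_i=\tfrac12(f_2-f_1)(t_i).$$

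Next consider $dy=f\,dt+dZ$ on $[0,1]$, where $Z$ is a fractional Brownian motion with unknown index $H\in[H_0,H_1]\subset(1/2,1)$. Let $L(f)=f^{(j)}(t_0)$, with $f$ in a compact convex set $\mathcal F_1\subset C^j[0,1]$. Enlarge the model by mixing the covariances with a probability measure $\nu$ on $[H_0,H_1]$. For $w\in L^2[0,1]$, the variance of $\int w\,dy$ becomes

$$\int H(2H-1)\iint w(s)w(t)|s-t|^{2H-2}\,ds\,dt\ \nu(dH).$$

This is affine in $\nu$, so the enlargement does not change the maximum risk of any affine estimator. It is weakly continuous in $\nu$, because the convolution kernel is continuous in $H$ as an element of $L^1[-1,1]$. Lemma 1(ii) and Theorem 1(a) show that the minimax affine risk for unknown $H$ equals $\rho$ of the enlarged model.

### 3.2 Sampling and Poisson models

Let $Y_1,\dots,Y_n$ and $\Pi$ be independent. Here $Y_i$ has law $Q_{i,x}$, and $\Pi$ is a Poisson process with finite intensity measure $Q_{0,x}$. Either part of the data may be absent. Assume that every map $x\mapsto Q_{i,x}$ is affine. This includes density estimation, deconvolution, binary regression and Poisson inverse problems. The affine estimators are

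$$T=d+\int g_0\,d\Pi+\sum_{i=1}^ng_i(Y_i),\qquad g_i\in\bigcap_xL^2(Q_{i,x}). \tag{8}$$

For an i.i.d. sample, averaging over permutations shows that one may take $g_1=\dots=g_n$.

**Lemma 3.** *This model has concave variance and satisfies Assumption 3. If each family $\{Q_{i,x}:x\in\mathcal F\}$ is dominated by a $\sigma$-finite measure, it also satisfies Assumption 2. In (4),*

$$G^2=\Delta_0+\sum_{i=1}^n\frac{\Delta_i}{1-\Delta_i},\qquad\Delta_i=\frac12\int\frac{(dQ_{i,x_1}-dQ_{i,x_2})^2}{dQ_{i,x_1}+dQ_{i,x_2}}. \tag{9}$$

Theorems 1 and 4 now give the following.

**Corollary 5.** *In this model, suppose that the families are dominated, or more generally that Assumption 2 holds. Then*

$$\rho(\mathcal F)\le R_{\rm aff}(\mathcal F)\le\tfrac43\rho(\mathcal F),\qquad R_{\rm all}(\mathcal F)\le R_{\rm aff}(\mathcal F)\le\tfrac94R_{\rm all}(\mathcal F).$$

In particular, the explicit quantity given by (4) and (9) determines the minimax risk within a factor 3. In the dominated case no compactness is needed.

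The corollary also covers the hypotheses of Polyanskiy and Wu (2019, Theorem 1). Those hypotheses give Lemma 1(ii) for estimators built from a class of functions dense in every $L^2(Q_{i,x})$. Density at the barycentre of a finite set $S$ shows that restricting to this class leaves $R_{\rm aff}(S)$ unchanged, and Assumption 2 follows.

The last result shows that neither (2) nor the Gaussian bound 1.25 extends to these models.

**Theorem 6.** *Among models consisting of two independent Poisson counts, the supremum of $R_{\rm aff}(\mathcal F)/R_2(\mathcal F)$ is $4/3$, and the supremum of $R_{\rm aff}(\mathcal F)/R_{\rm all}(\mathcal F)$ exceeds $1.55$.*

## 4 Proofs

### 4.1 Proofs for Section 2.2

**Proof of Lemma 1**

Let $R_*$ be the supremum in Assumption 2. We may suppose that $R_*<\infty$, and we must show that $R_{\rm aff}(\mathcal F)\le R_*$.

(i) Identify statistics that agree almost surely under every $P_x$. Since $\mathcal W$ has finite dimension, $\sum_{x\in S_0}E_xT^2$ is positive definite for some finite $S_0$. For finite $S\supset S_0$, the sets $\{T:\max_{x\in S}r_x(T)\le R_*+\epsilon\}$ are compact and have the finite intersection property. They therefore have a common point.

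(ii) We use the minimax theorem of Fan (1953). It gives $\inf_T\max_q\Phi(q,T)=\max_q\inf_T\Phi(q,T)$ when $q$ ranges over a compact Hausdorff space, $\Phi$ is upper semicontinuous in $q$ and convex in $T$, and each convex combination of two functions $\Phi(q,\cdot)$ is dominated by a third.

Choose finitely many unit vectors $(\alpha_i,\gamma_i)$ with $\gamma_i\ge0$ such that

$$\max_i(\alpha_iB+\gamma_i\sigma)\ge(1-\epsilon)(B^2+\sigma^2)^{1/2}\qquad(B\in\mathbb R,\ \sigma\ge0).$$

Let $q$ consist of a probability vector $(p_i)$ and points $z_i\in\mathcal F$, and set

$$\Phi(q,T)=\sum_ip_i\{\alpha_iB_{z_i}(T)+\gamma_i\sigma_{z_i}(T)\}.$$

The domination condition follows from Assumption 1: take weights $\lambda p_i+(1-\lambda)p_i'$ and the corresponding weighted averages of $z_i$ and $z_i'$. Now $\inf_T\max_q\Phi\ge(1-\epsilon)R_{\rm aff}(\mathcal F)^{1/2}$, while $\inf_T\Phi(q,T)\le R_*^{1/2}$ for every $q$. Let $\epsilon\to0$.

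(iii) The set $\mathcal G$ is convex and symmetric. Put $A(w)=\sup_{(u,l)\in\mathcal G}(l-\langle w,u\rangle)\ge0$. Optimizing the intercept gives

$$R:=R_{\rm aff}(\mathcal F)=\inf_w\{A^2(w)+\|Zw\|^2\}.$$

Since $\rho(\mathcal F)\le R_*<\infty$, some point $(0,l)$ lies outside $\mathcal G$. A functional that strictly separates it from $\mathcal G$ has a nonzero coefficient on the last coordinate. By symmetry, $A(w_0)<\infty$ for some $w_0$. Thus $R<\infty$, and we may assume $R>0$.

The function $\varphi(u)=\sup\{l:(u,l)\in\mathcal G\}$ is concave and at most $A(w_0)+\langle w_0,u\rangle$. As $\mathcal G$ is closed, $\varphi$ is upper semicontinuous and its finite values are attained. By the Fenchel–Moreau theorem,

$$\varphi(u)=\inf_w\{A(w)+\langle w,u\rangle\}.$$

Let $(\beta_0,\zeta)$ be the point of least norm in the closure of the convex set $\{(\beta,Zw):\beta\ge A(w)\}$. Then $R=\beta_0^2+\|\zeta\|^2$, and $\beta_0A(w)+\langle\zeta,Zw\rangle\ge R$ whenever $A(w)<\infty$. For $\beta>\beta_0$ and $u=Z^*\zeta/\beta$ it follows that $\varphi(u)\ge R/\beta$. The pair that represents $(u,\varphi(u))$ has $G\le\|\zeta\|/\beta$ in (4). Hence

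$$R_*\ge\rho(\mathcal F)\ge\frac{R^2}{\beta^2+\|\zeta\|^2}.$$

Let $\beta\downarrow\beta_0$. ∎

**Remark.** In Lemmas 4 and 5 of Zhao and Kulasekera (2005), $\mathcal F$ is closed in a Hilbert space, and $K$ and $L$ are continuous on $\mathcal F$. Either $\mathcal F$ is bounded, or it is symmetric and a bound on $\|K(x-x')\|$ implies a bound on $\|x-x'\|$. In both cases a convergent sequence in $\mathcal G$ is represented by bounded pairs; in the symmetric case take $x'=-x$. By the Banach–Saks theorem, the averages of a subsequence of these pairs converge in norm. Continuity then shows that $\mathcal G$ is closed.

Without closedness, (2) can fail. Take $U=L^2[0,1]$, $K=I$ and $Zw=\int w(t)W(t)\,dt$, where $W$ is Brownian motion. Let $\mathcal F$ be the set of step functions of norm at most 1, and let $L(x)=\int x$. Finiteness of $G$ forces $x_2-x_1$ to be absolutely continuous and to vanish at 0, and hence to be zero. So $R_2(\mathcal F)=\rho(\mathcal F)=0$, whereas $R_{\rm aff}(\mathcal F)=\inf_w\{\|1-w\|^2+\|Zw\|^2\}>0$.

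**Proof of Lemma 2**

Give $\prod_{x\in S}L^2(P_x)$ the maximum norm. The distance from the vector of constants $(L(x))_{x\in S}$ to the subspace $\{(T,\dots,T):T\in\mathcal W\}$ is $\sqrt R$. By the Hahn–Banach theorem there are $\eta_x\in L^2(P_x)$ with

$$\sum_x\|\eta_x\|=1,\qquad\sum_xE_x(\eta_xT)=0\quad(T\in\mathcal W),\qquad\sum_xL(x)E_x\eta_x=\sqrt R.$$

Enumerate the points with $\eta_x\ne0$, and put $\pi_j=\|\eta_{x_j}\|$ and $\xi_j=\eta_{x_j}/\pi_j$. This gives (5), whose middle identity is the case $T=1$.

Since $E_{x_j}(\xi_jT)=b_j\mu_{x_j}(T)+\operatorname{Cov}_{x_j}(\xi_j,T)$ and $\xi_j$ has standard deviation $c_j$, we obtain (6). Combining (6) with the last identity of (5) gives (7). ∎

By Assumption 2, the upper bounds for $R_{\rm aff}(\mathcal F)$ in Theorems 1, 2 and 4 need only be proved for $R=R_{\rm aff}(S)>0$ with $S$ finite. In those proofs we use the notation of Lemma 2. For a fixed $T\in\mathcal W$ we abbreviate $B_{x_j}(T)$ and $\sigma_{x_j}(T)$ to $B_j$ and $\sigma_j$.

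**Proof of Theorem 1**

In each case we construct points $x_\pm\in\mathcal F$ that do not depend on $T$. Put

$$D=\tfrac12\{B_{x_+}(T)-B_{x_-}(T)\},\qquad v=\tfrac12\{\sigma_{x_+}^2(T)+\sigma_{x_-}^2(T)\}.$$

By (4), it is enough to prove that $R\le\kappa(D^2+v)$ for every $T$.

(a) Write $x_j=(u_j,z_j)$, $\beta=\sum\pi_j|b_j|>0$ and $\gamma=\sum\pi_jc_j$. Let $x_\pm=(u_\pm,z)$, where

$$u_\pm=\frac1\beta\sum_j\pi_j(|b_j|\pm b_j)u_j,\qquad z=\frac1\gamma\sum_j\pi_jc_jz_j.$$

If $\gamma=0$, take any $z\in\mathcal F_2$. By (7) and concavity, $\sqrt R\le\beta D+\gamma\sqrt v$. The vector $(\beta,\gamma)$ is an average of unit vectors, so $R\le D^2+v$.

(b) Put $f_j=(1+b_j^2)/2$ and $M=\sum\pi_jf_j$, and let

$$x_\pm=\frac1{2M}\sum_j\pi_j(1\pm b_j)^2x_j. \tag{10}$$

These are convex combinations because $\sum\pi_jb_j=0$. Since the bias is affine and the variance is concave,

$$\sum_j\pi_jb_jB_j=MD,\qquad\sum_j\pi_jf_j\sigma_j^2\le Mv.$$

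Moreover $\sum\pi_jc_j^2/f_j\le2\sum\pi_jc_j^2=4(1-M)$. By (7) and the Cauchy–Schwarz inequality,

$$\sqrt R\le MD+\sqrt{4M(1-M)}\,\sqrt v.$$

Hence $R\le(4M-3M^2)(D^2+v)\le\frac43(D^2+v)$.

(c) Let $x_\pm=\sum\pi_j(1\pm b_j)x_j$. Then $\sum\pi_jb_jB_j=D$, and

$$\sum_j\pi_jc_j\sigma_j\le\sum_j\pi_j\sigma_j\le\tfrac12\{\sigma_{x_+}(T)+\sigma_{x_-}(T)\}\le\sqrt v.$$

Thus $R\le2(D^2+v)$.

*Sharpness.* Take

$$\mathcal F=\{(\theta,t):|\theta|\le t\le1\},\qquad L(\theta,t)=\theta. \tag{11}$$

We observe $y_1=t$ and $y_2=\theta+s(t)\varepsilon$, with $\varepsilon$ standard normal. For (b), let $s^2(t)=(1-t)/4$. For (c), let $s(t)=1-t$. Assumption 2 holds by Lemma 1(i).

An estimator $d+ay_1+cy_2$ has risk at least $(1-c)^2$ at one of the points $(\pm1,1)$. Its risk at $(0,0)$ is at least $c^2s^2(0)$. Therefore

$$R_{\rm aff}(\mathcal F)\ge\Big(\frac{s(0)}{1+s(0)}\Big)^2,$$

which is $1/9$ in case (b) and $1/4$ in case (c).

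On a segment along which $t$ varies, $\theta$ is an affine function of $y_1$, so the minimax affine risk is zero. For fixed $t$, use $c(t)y_2$ with $c(t)=t^2/(t^2+s^2(t))$. Its risk is at most

$$(1-c(t))^2t^2+c^2(t)s^2(t)=\{t^{-2}+s^{-2}(t)\}^{-1}. \tag{12}$$

In both cases $t^{-2}+s^{-2}(t)$ is convex with zero derivative at $t=1/2$. Its value there is 12 in case (b) and 8 in case (c). Thus $R_2(\mathcal F)\le1/12$ and $R_2(\mathcal F)\le1/8$, respectively. Together with the upper bounds already proved, this gives $R_{\rm aff}(\mathcal F)=\kappa R_2(\mathcal F)$. ∎

**Proof of Theorem 2**

Let $h=1/k$ and $\beta_i=(2i-1-k)h$ for $1\le i\le k$. These nodes run from $-(1-h)$ to $1-h$ in steps of $2h$. For each $j$ we choose $a_{ij}\ge0$ with $\sum_ia_{ij}\beta_i=b_j$, and put

$$f_j=\sum_ia_{ij},\qquad A_j=\sum_ia_{ij}\beta_i^2+c_j^2/f_j.$$

If $|b_j|\le1-h$, write $b_j$ as a convex combination of two adjacent nodes. Then $f_j=1$ and $A_j\le b_j^2+h^2+c_j^2=1+h^2$.

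Otherwise put the single weight $f_j=|b_j|/(1-h)$ on the nearest node. Then $1\le f_j\le1/(1-h)$ and $A_j=1/f_j$. The convex function $1/f+(1-h^2)f$ takes the values $2-h^2$ and $2$ at the ends of this interval.

In both cases $A_j+(1-h^2)f_j\le2$. With $A=\sum\pi_jA_j$ and $M=\sum\pi_jf_j$, the arithmetic–geometric mean inequality gives $(1-h^2)AM\le1$.

Let $p_i=\sum_j\pi_ja_{ij}$ and $z_i=p_i^{-1}\sum_j\pi_ja_{ij}x_j$, omitting indices with $p_i=0$. Then $\sum p_i=M$ and

$$\sum_j\pi_jb_jB_j=\sum_ip_i\beta_iB_{z_i}(T),\qquad\sum_j\pi_jf_j\sigma_j^2\le\sum_ip_i\sigma_{z_i}^2(T).$$

The Cauchy–Schwarz inequality applied to (7) now yields

$$R\le A\sum_ip_ir_{z_i}(T)\le AM\max_ir_{z_i}(T)\le\frac{\max_ir_{z_i}(T)}{1-h^2}.$$

This proves the first assertion.

For the second, let $\mathcal F$ be the probability simplex in $\mathbb R^{2k}$, with coordinates $x^j$. Put

$$\alpha_j=\frac{2j-1-2k}{2k},\qquad\gamma_j=(1-\alpha_j^2)^{1/2},\qquad L(x)=\frac{2k\sum_j\alpha_jx^j}{\sum_j\alpha_j^2}.$$

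Let the $\varepsilon_j$ be independent standard normal variables. We observe the projection of $(x^j,\sqrt{x^j}\varepsilon_j)_j\in\mathbb R^{4k}$ onto the hyperplane orthogonal to $(\alpha_j,\gamma_j)_j$. The affine estimators are

$$T=d+\sum_j\big(g_jx^j+u_j\sqrt{x^j}\varepsilon_j\big),\qquad\text{where }\sum_j(\alpha_jg_j+\gamma_ju_j)=0.$$

The variance $\sum u_j^2x^j$ is affine in $x$. At the vertices $e_j$ we have

$$\frac1{2k}\sum_j\{\alpha_jB_{e_j}(T)-\gamma_ju_j\}=1.$$

So some vertex has risk at least 1, and $R_{\rm aff}(\mathcal F)\ge1$.

Now take any $k$ points of $\mathcal F$, and let $\lambda^2$ be their minimax affine risk, with $\lambda>0$. The risk is convex in $x$, so $\lambda^2$ is also the minimax affine risk of their convex hull. Apply Lemma 2, calling its points $z_i$, and put $w_{ij}=E_{z_i}(\xi_i\varepsilon_j)$. Bessel's inequality gives $b_i^2+\sum_jw_{ij}^2\le1$.

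By the first identity in (5), the vector on the left below is a multiple of $(\alpha_j,\gamma_j)_j$. The last identity in (5) determines the multiple:

$$\Big(\sum_i\pi_ib_iz_i^j,\ \sum_i\pi_iw_{ij}\sqrt{z_i^j}\Big)_j=\frac{\lambda}{2k}(\alpha_j,\gamma_j)_j.$$

Define plane vectors

$$X_{ij}=\sqrt{\pi_i}\,\big(b_i\sqrt{z_i^j},\,w_{ij}\big),\qquad V_{ij}=\sqrt{\pi_iz_i^j}\,(\alpha_j,\gamma_j).$$

Then $\sum|X_{ij}|^2\le1$, $\sum|V_{ij}|^2=1$, and $\sum_i\langle X_{ij},V_{ij}\rangle=\lambda/(2k)$ for each $j$. Hence $\sum|X_{ij}-V_{ij}|^2\le2(1-\lambda)$, and in particular $\lambda\le1$.

Let $J$ be the set of $j$ such that $|\alpha_j-b_i|\ge1/(2k)$ for all $i$. The $\alpha_j$ are $1/k$ apart, so $|J|\ge k$. Put $m=\sum_{j\in J}\sum_i\pi_iz_i^j$. Summing the inner products over $J$ and using the Cauchy–Schwarz inequality gives $\lambda/2\le\sqrt m$. The first coordinates give $\sum|X_{ij}-V_{ij}|^2\ge m/(4k^2)$. Therefore

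$$\frac{\lambda^2}{16k^2}\le2(1-\lambda)\le2(1-\lambda^2),$$

that is, $\lambda^2\le(1+1/(32k^2))^{-1}$. ∎

### 4.2 Proofs for Section 2.3

**Proof of Theorem 3**

Clearly $R_{\rm mom}(\mathcal F)\le R_{\rm aff}(\mathcal F)$. For the lower bound we use two laws with a common atom, each extremal for the one-sided Chebyshev inequality. Such laws appear in Marshall and Olkin (1960) and Lanckriet et al. (2002).

Apply Lemma 2 to a pair $S=\{x_1,x_2\}$ with $R=R_{\rm aff}(S)>0$. By (5), $\pi_1b_1=-\pi_2b_2\ne0$, and

$$y^*(T)=E_{x_1}(\xi_1T)/b_1=E_{x_2}(\xi_2T)/b_2$$

defines a linear form on $\mathcal W$. It satisfies $y^*(1)=1$ and $|y^*(T)-\mu_{x_i}(T)|\le c_i\sigma_{x_i}(T)/|b_i|$.

Let $Q_i$ put mass $b_i^2$ at $y^*$ and mass $c_i^2$ at $(\mu_{x_i}-b_i^2y^*)/c_i^2$. If $c_i=0$, then $y^*=\mu_{x_i}$ and $Q_i$ is the point mass there. Otherwise $y(T)$ has mean $\mu_{x_i}(T)$ under $Q_i$, and its variance is

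$$\frac{b_i^2}{c_i^2}\{y^*(T)-\mu_{x_i}(T)\}^2\le\sigma_{x_i}^2(T).$$

So $Q_i\in\mathcal P_{x_i}$ in either case.

An estimator with value $a$ at $y^*$ has risk at least $b_i^2(L(x_i)-a)^2$ under $Q_i$. Since $\sum\pi_ib_i(L(x_i)-a)=\sqrt R$, one of these two risks is at least $R\ge\rho(x_1,x_2)$. Thus $\rho(\mathcal F)\le R_{\rm mom}(\mathcal F)$, and Theorem 1 supplies the last inequality.

In the two examples on the set (11), the moment conditions force $y_1=t$ almost surely. The estimator $c(y_1)y_2$ then obeys the bound (12) under every admissible law. This proves sharpness in cases (b) and (c). In case (a) equality always holds. ∎

For Theorem 4 we need a weighted information inequality. It is of the type developed by Borovkov and Sakhanenko (1980) and Brown and Gajek (1990). See also Young (2026) for priors that do not vanish at the boundary. We include the short proof.

**Lemma 4.** *Consider a segment as in Assumption 3. Suppose that $\sigma^2_{x(t)}(U_t)\le J(t)$, where $J$ is continuous on $(-1,1)$. Then every estimator of $t$ has maximum mean squared error at least*

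$$\Big\{2+\frac4\pi\int_{-1}^1(1-t^2)^{3/2}J(t)\,dt\Big\}^{-1}.$$

**Proof**

We may truncate the estimator to $[-1,1]$. Let $e(t)$ be its mean minus $t$, let $s(t)$ be its standard deviation, and let $r=\sup(e^2+s^2)$. Assumption 3 gives $1+e'\le s\sqrt J$.

Multiply by $h(t)=\sqrt{1-t^2}$, integrate by parts on $[-a,a]$, and let $a\uparrow1$. The boundary terms vanish because $e$ is bounded. We obtain

$$\frac\pi2\le\int_{-1}^1\frac{|t||e|+h^2s\sqrt J}{h}\,dt\le\sqrt r\int_{-1}^1\frac{(t^2+h^4J)^{1/2}}h\,dt.$$

Since $\int1/h=\pi$ and $\int t^2/h=\pi/2$, the Cauchy–Schwarz inequality gives $\pi^2/4\le r\pi(\pi/2+\int h^3J)$. ∎

**Proof of Theorem 4**

Suppose that the variance is concave. The segment with endpoints (10) is

$$x(t)=\frac1M\sum_j\pi_jf_j(t)x_j,\qquad f_j(t)=\tfrac12(1+b_j^2+2tb_j).$$

By (5), $L(x(t))$ has slope $\sqrt R/M$.

Fix $|t|<1$ and put $I=\sigma^2_{x(t)}(U_t)$. Assumption 3 with $S=U_t$ shows that $I$ is the slope of $s\mapsto\mu_{x(s)}(U_t)$. By (6), the Cauchy–Schwarz inequality and concavity,

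$$I=\frac1M\sum_j\pi_jb_j\mu_{x_j}(U_t)\le\frac1M\sum_j\pi_jc_j\sigma_{x_j}(U_t)\le\frac1M\Big(\sum_j\frac{\pi_jc_j^2}{f_j(t)}\Big)^{1/2}(MI)^{1/2}.$$

Lemma 4 therefore applies with

$$J(t)=\frac2M\sum_j\frac{\pi_jc_j^2}{1+b_j^2+2tb_j}.$$

Only terms with $|b_j|<1$ contribute. For $|b|<1$,

$$\int_{-1}^1\frac{(1-t^2)^{3/2}}{1+b^2+2tb}\,dt=\frac\pi8(3-b^2)\le\frac{3\pi}8.$$

To verify the equality, substitute $t=-\cos\phi$ and use the orthogonality of sines together with

$$\frac{\sin\phi}{1-2b\cos\phi+b^2}=\sum_{m\ge0}b^m\sin(m+1)\phi,\qquad\sin^3\phi=\frac{3\sin\phi-\sin3\phi}4.$$

Since $\sum\pi_jc_j^2=2(1-M)$, the expression in braces in Lemma 4 is at most $2+6(1-M)/M$. Hence

$$R_{\rm all}([x_-,x_+])\ge\frac{R/M^2}{2+6(1-M)/M}=\frac R{6M-4M^2}\ge\frac49R.$$

If only the standard deviation is concave, take $x(t)=\sum\pi_j(1+tb_j)x_j$. Along this segment $L$ has slope $\sqrt R$. The identity

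$$(1+tb)^2-(1-t^2)(1-b^2)=(t+b)^2$$

gives $c_j\le(1+tb_j)/\sqrt{1-t^2}$. By (6) and Assumption 1, $I\le\sqrt I/\sqrt{1-t^2}$. Lemma 4 with $J(t)=1/(1-t^2)$ gives the lower bound $R/4$. ∎

### 4.3 Proofs for Section 3

**Proof of Lemma 3**

The variance of (8) is

$$\int g_0^2\,dQ_{0,x}+\sum_{i\ge1}\Big\{\int g_i^2\,dQ_{i,x}-\Big(\int g_i\,dQ_{i,x}\Big)^2\Big\},$$

which is concave in $x$.

On a segment, write $dQ_{i,x(t)}=(1+ta_i)\,dQ_i$, where $Q_i=Q_{i,x(0)}$ and $|a_i|\le1$. The likelihood ratio with respect to the midpoint is

$$e^{-t\int a_0dQ_0}\prod_{u\in\Pi}(1+ta_0(u))\prod_{i\ge1}(1+ta_i(Y_i)).$$

For $|t|<1$, its logarithmic derivative $U_t$ has the form (8) with the bounded functions $g_i=a_i/(1+ta_i)$. Let $N$ be the number of points of $\Pi$. Locally uniformly in $t$, the likelihood ratio is $O(2^N)$ and $U_t=O(1+N)$. Since $N$ has all exponential moments, dominated convergence gives Assumption 3.

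For (9), note that $\Delta_i=\int a_i^2\,dQ_i$. For the statistic $g(Y_i)$ we have $\delta=\int a_ig\,dQ_i$ and $v=\operatorname{Var}_{Q_i}g-\delta^2$. The supremum of $\delta^2/\operatorname{Var}_{Q_i}g$ is $\Delta_i$, attained at $g=a_i$. So the supremum of $\delta^2/v$ is $\Delta_i/(1-\Delta_i)$. For $\int g\,d\Pi$ we have $v=\int g^2\,dQ_0$, and the supremum is $\Delta_0$. Both $\delta$ and $v$ add over the components. By the Cauchy–Schwarz inequality and its equality case, so do the suprema.

It remains to verify Assumption 2 under domination. Suppose that $R_*=\sup_SR_{\rm aff}(S)<\infty$, and fix $x_0\in\mathcal F$. For each finite $S$ and each $\epsilon\in(0,1)$, choose an estimator (8) with risk at most $R_*+\epsilon$ on $S$. Normalize it by $\int g_i\,dQ_{i,x_0}=0$ for $i\ge1$. These estimators form a net as $S$ increases and $\epsilon$ decreases.

Fix $x$, and let $\bar x=(x+x_0)/2$. For $i\ge1$,

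$$\operatorname{Var}_{Q_{i,\bar x}}g_i\ge\tfrac12\operatorname{Var}_{Q_{i,x}}g_i+\tfrac14\Big(\int g_i\,dQ_{i,x}\Big)^2.$$

Once $S$ contains $x_0$, $x$ and $\bar x$, every $g_i$, including $g_0$, is therefore bounded in $L^2(Q_{i,x})$. The risk at $x_0$ then bounds $d$. Along a universal subnet, $d$ converges, and for every $i$ and $x$ the function $g_i$ converges weakly in $L^2(Q_{i,x})$ to some $g_{i,x}$.

For two parameters $x$ and $x'$, both $Q_{i,x}$ and $Q_{i,x'}$ are at most twice the measure at their midpoint. Hence $g_{i,x}=g_{i,x'}$ almost everywhere on the set where both densities are positive. A dominated family has a countable subfamily with the same common null sets (Halmos and Savage, 1949). Patching the limits along such a subfamily gives one function $g_i$ that equals $g_{i,x}$ almost everywhere under each $Q_{i,x}$.

The risk at $x$ is convex and continuous in $(d,g_0,\dots,g_n)$, and hence weakly lower semicontinuous. The limiting estimator thus has risk at most $R_*$ on all of $\mathcal F$. ∎

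**Proof of Theorem 6**

The first supremum is at most $4/3$ by Corollary 5. For the reverse bound, take $\mathcal F$ and $L$ from (11). For large $m$, let $N_\pm$ be independent Poisson counts with means

$$\frac{m^2(1-t)}8+\frac{m(t\pm\theta)}2.$$

The affine estimators are $d+ay_1+cy_2$, where

$$y_1=\frac{m^2/4-N_+-N_-}{m^2/4-m},\qquad y_2=\frac{N_+-N_-}m.$$

Here $y_1$ has mean $t$ and variance $O(m^{-2})$, uniformly on $\mathcal F$. The statistic $y_2$ has mean $\theta$ and variance $(1-t)/4+t/m$. The two are uncorrelated at $(0,0)$. The argument following (11) therefore gives $R_{\rm aff}(\mathcal F)\ge1/9$.

Consider a segment whose endpoints have second coordinates $t_1$ and $t_2$. If $|t_1-t_2|\ge m^{-1/2}$, an affine function of $y_1$ with slope at most $2\sqrt m$ in absolute value is unbiased for $\theta$ on the segment. Its risk is $O(1/m)$. Otherwise use $c(t_1)y_2$ from case (b). By (12), its risk is at most $1/12+O(m^{-1/2})$. Thus $R_2(\mathcal F)\le1/12+O(m^{-1/2})$, and the first assertion follows as $m\to\infty$.

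For the second assertion, let $N_\pm$ have means $3(1\pm\theta)/2$, with $|\theta|\le1$ and $L(\theta)=\theta$. By (4) and (9), $R_{\rm aff}(\mathcal F)\ge1/4$.

Put $N=N_++N_-$, which is Poisson with mean 3. Conditioning on $N$ shows that the estimator $(N_+-N_-)/(N+1.2)$ has risk

$$\theta^2E\frac{1.44}{(N+1.2)^2}+(1-\theta^2)E\frac N{(N+1.2)^2}.$$

The terms with $N\le5$ contribute less than $0.1568$ and $0.1507$ to the two expectations. For $N\ge6$ the two integrands are at most $0.028$ and $0.116$, and $P(N\ge6)<0.084$. Both expectations are therefore below $0.161$. Hence $R_{\rm aff}(\mathcal F)/R_{\rm all}(\mathcal F)>0.25/0.161>1.55$. ∎
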